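\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lema}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exam}[thm]{Example}

\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sd}{\mathbin{\triangle}}
\DeclareMathOperator{\rank}{rank}

\title[Independent mixed events in DPP's]{A three-quarters law for
independent mixed events in determinantal point processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\bY$ be a determinantal point process with a Hermitian kernel
$0\prec K\prec I$, and let $A,B$ be disjoint sets with $K_{AB}\neq0$.
Tadi\'c observed that the events $(\bY\cap A=S)$ and $(\bY\cap B=T)$ can
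still be independent. We prove that this happens for at most three quarters
of the pairs $(S,T)$, and that the bound is attained whenever $|A|,|B|\ge2$.
The reason is that the joint table can be tiled by $2\times2$ subtables with
strictly negative association. The same holds for every dependent pair of
blocks of a strongly Rayleigh measure with full support. When the spectrum of
$K$ is bounded away from $0$ and $1$, we give a lower bound on the
association in every tile, optimal in $|A|$ and $|B|$ up to logarithms, and
we show that the fraction of independent pairs is
$O((\rank K_{AB})^{-1/10})$.
\end{abstract}
\maketitle

Independence of two blocks $\bY_A=\bY\cap A$ and $\bY_B=\bY\cap B$ of a
determinantal point process (DPP) with kernel $0\prec K\prec I$ can be decided
from one entry of their joint table. Tadi\'c \cite[Proposition 12]{tadic}
proved that if the events
\begin{equation}\label{eq:events}
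(\bY_A=S)\quad\text{and}\quad(\bY_B=T)
\end{equation}
are independent for one of the four corners $S\in\{\emptyset,A\}$,
$T\in\{\emptyset,B\}$, then $K_{AB}=0$ and $\bY_A\perp\bY_B$. In the remark
after that proposition he showed, with a $3\times3$ kernel, that this fails
for \emph{mixed} events, in which some points are present and others absent.
His example leads to the following question.
\begin{itemize}
\item {\it How many of the pairs \eqref{eq:events} can be independent when
$K_{AB}\ne0$?}
\end{itemize}

The proposition in \cite{tadic} exhibits four dependent pairs out of
$2^{|A|+|B|}$. The later work of Sadeghi and Rinaldo \cite{sr} on Markov
properties of DPP's does not address the question, and we know of no better
general bound in the literature. If $|B|=1$ and $K_A$ is diagonal, it is the
Littlewood--Offord problem for a linear form \cite{erdos}. In general,
independence is a polynomial equation whose degree can be $|A|+|B|$, so
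degree considerations say nothing about the number of its solutions.
\vspace{0.2cm}

This paper gives three answers, for Hermitian $K$ with $K_{AB}\neq0$:
\begin{itemize}
\item if $0\prec K\prec I$, at least a quarter of the pairs are dependent,
and this is sharp for all $|A|,|B|\ge2$ (Theorem \ref{thm:tile}, Corollary
\ref{cor:quarter}, Proposition \ref{prop:sharp});
\item if $\delta I\preceq K\preceq(1-\delta)I$, the table splits into
$2\times2$ subtables, each with a log odds ratio at least as large in
absolute value as the mean squared entry of $K_{AB}$, up to logarithms and a
power of $\delta$ (Theorem \ref{thm:quant}, Example \ref{ex:flat});
\item under the same assumption, the fraction of independent pairs is at most
$4\delta^{-1}(\rank K_{AB})^{-1/10}$ (Theorem \ref{thm:rank}).
\end{itemize}
The first two rest on the signed adjacency matrix of the cube that Huang
\cite{huang} used to prove the sensitivity conjecture. The first extends to
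strongly Rayleigh measures with full support. It does not extend to Rayleigh
measures, for which the corners can be the only dependent pairs (Proposition
\ref{prop:rayleigh}).

\section{Introduction to the model}

Let $K$ be a Hermitian matrix indexed by a finite set $\cY$. The DPP with
\textbf{kernel} $K$ is defined by $\Pr(Z\subset\bY)=\det K_Z$. Throughout,
$0\prec K\prec I$, and $\delta>0$ is any number such that
$$\delta I\preceq K\preceq(1-\delta)I.$$
The sets $A,B$ are disjoint, $m=|A|\ge1$ and $n=|B|\ge1$. Restricting the
process replaces $K$ by a principal submatrix, so we may assume
$\cY=A\cup B$. We write $Z+i$ for $Z\cup\{i\}$ and $Z\sd i$ for $Z\sd\{i\}$.
The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

Let $p$, $p_A$, $p_B$ be the mass functions of $\bY$, $\bY_A$, $\bY_B$, and
let $D_Z$ be the diagonal indicator matrix of $Z$. It is standard (see
\cite{kt} or \cite[Proposition 3]{tadic}) that
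\begin{equation}\label{eq:p}
p(Z)=(-1)^{|\cY\setminus Z|}\det M(Z),\qquad M(Z)=K-D_{\cY\setminus Z}.
\end{equation}
The matrix $M(Z)$ is the sum of a diagonal matrix with entries $\pm\frac12$
and of $K-\frac12I$, which has norm at most $\frac12-\delta$. Hence $p>0$,
and $G(Z)=M(Z)^{-1}$ satisfies
\begin{equation}\label{eq:norm}
\|v\|\le\|G(Z)v\|\le\delta^{-1}\|v\|\qquad\text{for all }v.
\end{equation}
We also put $M_A(S)=K_A-D_{A\setminus S}$ and $M_B(T)=K_B-D_{B\setminus T}$.

\begin{defi}
A \textbf{cell} is a pair $(S,T)$ with $S\subset A$, $T\subset B$, identified
with $S\cup T$. It is \textbf{independent} if
$$R(S,T)=\frac{p(S\cup T)}{p_A(S)\,p_B(T)}$$
equals $1$, and \textbf{dependent} otherwise. For $i\ne j$ and
$Z_0=Z\setminus\{i,j\}$ let
$$\theta_{ij}(Z)=\log\frac{p(Z_0+i)\,p(Z_0+j)}{p(Z_0)\,p(Z_0+i+j)}.$$
If $i\in A$ and $j\in B$, the four cells in this formula form a
\textbf{square}, and $\theta_{ij}(Z)$ is its \textbf{repulsion}. A
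\textbf{tiling} is a partition of all cells into squares.
\end{defi}

The marginals cancel in this ratio, so the repulsion of a square is also an
alternating sum of the four values of $\log R$ on it. The next lemma collects
the matrix identities we need.

\begin{lema}\label{lem:facts}
\begin{enumerate}[(a)]
\item If $J\cap Z=\emptyset$, then $p(Z\cup J)/p(Z)=\det(-I-G(Z)_J)$.
\item $p(Z)\ge\delta\,\bigl(p(Z)+p(Z\sd i)\bigr)$ for all $Z$ and $i$.
\item If $i\notin Z$ and $u=p(Z+i)/p(Z)$, then
$$G(Z+i)=G(Z)+u^{-1}G(Z)e_ie_i^*G(Z),\qquad e_i^*G(Z+i)=-u^{-1}e_i^*G(Z).$$
\item Given $(\bY_A=S)$, the process $\bY_B$ is a DPP with the kernel
$K^{(S)}=K_B-K_{BA}M_A(S)^{-1}K_{AB}$. We have
$\delta I\preceq K^{(S)}\preceq(1-\delta)I$ and
\begin{equation}\label{eq:block}
G(S\cup T)_{AB}=-M_A(S)^{-1}K_{AB}\,\bigl(K^{(S)}-D_{B\setminus T}\bigr)^{-1}.
\end{equation}
\end{enumerate}
\end{lema}
\begin{proof}
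Part (a) follows from \eqref{eq:p} and $M(Z\cup J)=M(Z)+D_J$. In the same
way, $p(Z\sd i)/p(Z)=G(Z)_{ii}-1$ for $i\in Z$. So for every $i$ we have
$1+p(Z\sd i)/p(Z)=|G(Z)_{ii}|\le\delta^{-1}$, which is (b). Part (c) is the
Sherman--Morrison formula, since $1+G(Z)_{ii}=-u$.

In (d), taking Schur complements in \eqref{eq:p} for the process
$\bY_{A\cup T}$ shows that the conditional probabilities of $(T\subset\bY)$
and $(T\cap\bY=\emptyset)$ are $\det K^{(S)}_T$ and $\det(I-K^{(S)})_T$. They
are positive, so $0\prec K^{(S)}\prec I$. Block inversion gives
\eqref{eq:block} and $G(S\cup T)_B=(K^{(S)}-D_{B\setminus T})^{-1}$. The
spectral bounds follow from \eqref{eq:norm} with $T=B$ and $T=\emptyset$.
\end{proof}

For a matrix $U$ with rows indexed by the ground set, put $W(Z)=G(Z)U$, and
let $W_i(Z)$ be its $i$th row. Part (c) and the identity
$G(Z\sd i)-G(Z)=\pm G(Z\sd i)e_ie_i^*G(Z)$ give
\begin{equation}\label{eq:W}
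\begin{gathered}
W_i(Z\sd i)=-\frac{p(Z)}{p(Z\sd i)}\,W_i(Z),\\
\|W(Z\sd i)-W(Z)\|_F\le\delta^{-1}\|W_i(Z)\|.
\end{gathered}
\end{equation}
We will use this with $K_A$ and $K^{(S)}$ in the role of $K$.

\begin{defi}
A probability measure $p$ on the subsets of $\cY$ is \textbf{strongly
Rayleigh} if $g(z)=\sum_Zp(Z)\prod_{i\in Z}z_i$ satisfies
\begin{equation}\label{eq:ray}
\partial_ig\,\partial_jg-g\,\partial_i\partial_jg\ge0\qquad(i\ne j)
\end{equation}
for all real $z$. It is \textbf{Rayleigh} if \eqref{eq:ray} holds for all
positive $z$.
\end{defi}

By \cite{branden}, the first condition is equivalent to stability of $g$.
Every DPP with a Hermitian kernel is strongly Rayleigh
\cite[Proposition 3.5]{bbl}. The class is closed under taking marginals (set
$z_k=1$) and under conditioning on the state of a point (set $z_k=0$ or let
$z_k\to\infty$). In particular, $\theta_{ij}\ge0$ for a strongly Rayleigh
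measure with full support.

\section{Matchings in the cube}

The $d$-cube, $d\ge1$, has the subsets of $\{1,\dots,d\}$ as vertices, and
$\{S,S\sd i\}$ is the edge at $S$ in direction $i$. A \emph{face} is obtained
by fixing some coordinates, and a \emph{facet} by fixing one.

Following Huang \cite{huang}, let $H_{S,S\sd i}=(-1)^{|\{k\in S:\,k<i\}|}$,
and let the other entries of $H$ be zero. This matrix is symmetric, and the
product of its signs around any $2$-dimensional face is $-1$. Therefore
\begin{equation}\label{eq:H}
(H_F)^2=(\dim F)\,I\qquad\text{for every face }F.
\end{equation}
In particular $H^2=dI$. As $H$ has trace zero, its eigenvalue $\sqrt d$ has
multiplicity $2^{d-1}$.

\begin{lema}\label{lem:match}
Let some edges of the $d$-cube be called flat. Suppose that whenever two
directions $i\ne k$ are flat at $S$, the direction $i$ is flat at $S\sd k$.
\begin{enumerate}[(a)]
\item The components of the graph of flat edges are faces, and all edges
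inside these faces are flat.
\item If some edge is not flat, then the cube has a perfect matching without
flat edges.
\end{enumerate}
\end{lema}
\begin{proof}
The set of flat directions is the same at both ends of a flat edge. So the
component of $S$ is the face spanned by the flat directions at $S$, which
proves (a).

In (b), every component has dimension at most $d-1$. Let $H_0$ be the part of
$H$ supported on flat edges. By \eqref{eq:H}, $\|H_0\|\le\sqrt{d-1}$, while
$\|Hv\|=\sqrt d\,\|v\|$ for all $v$. Hence $\det(H-H_0)\ne0$. A nonzero term
of this determinant gives a permutation $\pi$ that moves each vertex along an
edge that is not flat. The edges $\{S,\pi(S)\}$ with $|S|$ even form the
matching.
\end{proof}

In the quantitative version, a partition of unity takes the place of the
partition into faces. The first step of the proof is the IMS localization
formula from the theory of Schr\"odinger operators (see \cite{simon}). Put
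$$\lambda(d)=2d\log(6d).$$

\begin{lema}\label{lem:unity}
For each vertex $S$ of the $d$-cube let $\chi(S)=(\chi_F(S))_F$ be a real unit
vector indexed by the facets, with $\chi_F(S)=0$ when $S\notin F$. Then there
is a perfect matching all of whose edges $\{S,S'\}$ satisfy
$$\|\chi(S)-\chi(S')\|^2\ge1/\lambda(d).$$
\end{lema}
\begin{proof}
Write $\ell_{SS'}=\|\chi(S)-\chi(S')\|$ and $\tau^2=1/\lambda(d)$. If there
is no such matching, K\H onig's theorem gives a set of more than $2^{d-1}$
vertices inside which every edge has $\ell<\tau$. By counting dimensions, this
set supports a real unit vector $\psi$ with $H\psi=\sqrt d\,\psi$. Let
$c_{SS'}=H_{SS'}\psi_S\psi_{S'}$. Summing over ordered pairs, we have
$\sum c_{SS'}=\sqrt d$ and $\sum|c_{SS'}|\le d$.

The pointwise product $\chi_F\psi$ is supported on $F$, so \eqref{eq:H} gives
$$\sum c_{SS'}\langle\chi(S),\chi(S')\rangle
=\sum_F\langle\chi_F\psi,H(\chi_F\psi)\rangle\le\sqrt{d-1}.$$
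Hence
\begin{equation}\label{eq:low}
\sum c_{SS'}\ell_{SS'}^2\ge2(\sqrt d-\sqrt{d-1})\ge1/\sqrt d.
\end{equation}

To bound this sum from above, let $\xi$ be a standard Gaussian vector and
$\phi(S)=\langle\xi,\chi(S)\rangle$, so that
$\ell_{SS'}^2=\E(\phi(S)-\phi(S'))^2$. Put $s=\sqrt{2\log(2d)}$ and
$t=s\tau$. The $2t$-periodic function that equals $x^2$ on $[-t,t]$ is
$$f(x)=\frac{t^2}3+\frac{4t^2}{\pi^2}\sum_{k\ge1}\frac{(-1)^k}{k^2}
\cos\frac{k\pi x}t,$$
and the absolute values of its coefficients add up to $t^2$. For real $a$,
$$\Bigl|\sum c_{SS'}\cos\bigl(a\phi(S)-a\phi(S')\bigr)\Bigr|
=\bigl|\langle e^{\mathrm{i}a\phi}\psi,H(e^{\mathrm{i}a\phi}\psi)\rangle\bigr|
\le\sqrt d.$$
Therefore $\sum c_{SS'}f(\phi(S)-\phi(S'))\le t^2\sqrt d$. Further,
$0\le x^2-f(x)\le x^2\mathbf 1_{|x|>t}$, and a standard normal variable
$\gamma$ satisfies
$$\E[\gamma^2\mathbf 1_{|\gamma|>s}]\le e^{-s^2/4}\,\E[\gamma^2e^{\gamma^2/4}]
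=2^{3/2}e^{-s^2/4}=2/\sqrt d.$$
Since $\ell_{SS'}<\tau$ whenever $c_{SS'}\ne0$, we obtain
$$\sum c_{SS'}\ell_{SS'}^2\le t^2\sqrt d+d\tau^2\frac2{\sqrt d}
=\frac{\log(2ed)}{\log(6d)}\cdot\frac1{\sqrt d}<\frac1{\sqrt d}.$$
This contradicts \eqref{eq:low}.
\end{proof}

\section{Independencies of mixed events}

\subsection{A quarter of the cells are dependent}
The only property of the measure that we need, besides $\theta_{ij}\ge0$, is
the following one. For DPP's it is a form of the composition property in
\cite{sr}.

\begin{lema}\label{lem:three}
Let $p$ be strongly Rayleigh with full support, and let $i,j,k$ be distinct.
If $\theta_{ij}(Z)=\theta_{ik}(Z)=0$, then $\theta_{ij}(Z\sd k)=0$.
\end{lema}
\begin{proof}
Condition all other points to agree with $Z$. In the variables $x,y,z$ of
$i,j,k$, the generating polynomial is $f(y,z)+xh(y,z)$, where $f$ and $h$ have
four positive coefficients each. By the assumption, three of the four ratios
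of corresponding coefficients are equal. So $h=cf+\eta y^az^b$ for some
$a,b\in\{0,1\}$ and real $c,\eta$.

Write $f=f_0(z)+yf_1(z)$. The left side of \eqref{eq:ray} is
$$h\,\partial_yf-f\,\partial_yh=
\begin{cases}\eta z^bf_1(z),&a=0,\\-\eta z^bf_0(z),&a=1.\end{cases}$$
Both $f_0$ and $f_1$ have a simple negative root, so this expression changes
sign unless $\eta=0$. Thus all four ratios are equal, and the claim follows.
\end{proof}

\begin{thm}\label{thm:tile}
Let $\bY$ be strongly Rayleigh with full support, and suppose that $\bY_A$ and
$\bY_B$ are not independent. Then there is a tiling in which every square has
positive repulsion. In particular, this holds for a DPP with
$0\prec K\prec I$ and $K_{AB}\neq0$.
\end{thm}
\begin{proof}
We first match the rows. In the cube of subsets of $A$, call $\{S,S\sd i\}$
flat if $\theta_{ij}(S\cup T)=0$ for all $j\in B$ and $T\subset B$. This says
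that the rows $S$ and $S\sd i$ of the table $[p(S\cup T)]$ are proportional.
Not all edges are flat, because the blocks are dependent. Lemma
\ref{lem:three}, with $j$ as the common index, gives the hypothesis of Lemma
\ref{lem:match}. So there is a perfect matching without flat edges.

Fix an edge $\{S,S\sd i\}$ of this matching. In the cube of subsets of $B$,
call $\{T,T\sd j\}$ flat if $\theta_{ij}(S\cup T)=0$. Again not all edges are
flat, and Lemma \ref{lem:three}, now with $i$ as the common index, lets us
apply Lemma \ref{lem:match}. The resulting matching divides the two rows into
squares with nonzero, hence positive, repulsion.

For the last statement, note that the events $(i\in\bY)$ and $(j\in\bY)$ have
covariance $-|K_{ij}|^2$.
\end{proof}

\begin{cor}\label{cor:quarter}
Under the assumptions of Theorem \ref{thm:tile}:
\begin{enumerate}[(a)]
\item The table $[p(S\cup T)]$ differs from every matrix of rank one in at
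least a quarter of its entries. In particular, at least a quarter of the cells
are dependent.
\item Let $\varepsilon=\min_{Z,i}p(Z)/(p(Z)+p(Z\sd i))$. Then
$(\bY_A,\bY_B)$ is a dependent cell with probability at least
$\varepsilon^2$. For a DPP this is at least $\delta^2$.
\end{enumerate}
\end{cor}
\begin{proof}
Each square of the tiling is a nonsingular $2\times2$ submatrix, which gives
(a). Each square thus contains a dependent cell $Z$. If its directions are $i$
and $j$, then
\begin{align*}
p(Z)&\ge\varepsilon\bigl(p(Z)+p(Z\sd i)\bigr)\\
&\ge\varepsilon^2\bigl(p(Z)+p(Z\sd j)+p(Z\sd i)+p(Z\sd i\sd j)\bigr).
\end{align*}
Now sum over the tiling. For a DPP, $\varepsilon\ge\delta$ by Lemma
\ref{lem:facts}(b).
\end{proof}

\subsection{The size of the dependence}
Theorem \ref{thm:tile} leaves open the possibility that some squares have an
exponentially small repulsion. For well-conditioned kernels this can be
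avoided.

\begin{lema}\label{lem:heavy}
Let $K$ be a $d\times d$ kernel with $\delta I\preceq K\preceq(1-\delta)I$,
let $U\ne0$ and $W(S)=G(S)U$. The $d$-cube has a perfect matching all of whose
edges $\{S,S+i\}$, $i\notin S$, satisfy
$$\|W_i(S)\|^2\ge\delta^2\|U\|_F^2/\lambda(d).$$
\end{lema}
\begin{proof}
If the facet $F$ fixes the coordinate $k$, put $w_F(S)=\|W_k(S)\|$ for
$S\in F$ and $w_F(S)=0$ otherwise. By \eqref{eq:norm},
$\|w(S)\|=\|W(S)\|_F\ge\|U\|_F$.

Let $S'=S+i$. By \eqref{eq:W}, $W_i(S')$ is a negative multiple of $W_i(S)$,
so $\|W_i(S)\|^2+\|W_i(S')\|^2\le\|W_i(S)-W_i(S')\|^2$. Using the triangle
inequality in the other rows, we get
$$\|w(S)-w(S')\|\le\|W(S)-W(S')\|_F\le\delta^{-1}\|W_i(S)\|.$$
The projection onto the ball of radius $\|U\|_F$ is $1$-Lipschitz. Hence
$\chi=w/\|w\|$ satisfies
$\|\chi(S)-\chi(S')\|\le\|W_i(S)\|/(\delta\|U\|_F)$, and the claim follows
from Lemma \ref{lem:unity}.
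\end{proof}

\begin{thm}\label{thm:quant}
Let $\bY$ be a DPP with $\delta I\preceq K\preceq(1-\delta)I$ and
$K_{AB}\ne0$. There is a tiling in which every square has repulsion at least
$$\theta_*=\frac{\delta^6}{4\log(6m)\log(6n)}\cdot\frac{\|K_{AB}\|_F^2}{mn}.$$
Consequently, $|\log R|\ge\theta_*/4$ on at least a quarter of the cells, and
these cells have total probability at least $\delta^2$.
\end{thm}
\begin{proof}
Apply Lemma \ref{lem:heavy} to the kernel $K_A$ and $U=K_{AB}$. For each edge
$\{S,S+i\}$ of the matching, the $i$th row $v$ of $M_A(S)^{-1}K_{AB}$
satisfies $\|v\|^2\ge\delta^2\|K_{AB}\|_F^2/\lambda(m)$.

For this edge, apply Lemma \ref{lem:heavy} to the kernel $K^{(S)}$ and
$U=v^*$, as Lemma \ref{lem:facts}(d) allows. By \eqref{eq:block}, each edge
$\{T,T+j\}$ of the new matching satisfies
$$|G(Z)_{ij}|^2\ge\frac{\delta^4\|K_{AB}\|_F^2}{\lambda(m)\lambda(n)},
\qquad Z=S\cup T.$$
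Put $u_i=p(Z+i)/p(Z)$ and $u_j=p(Z+j)/p(Z)$. By Lemma \ref{lem:facts}(a),(b),
$$\theta_{ij}(Z)=-\log\Bigl(1-\frac{|G(Z)_{ij}|^2}{u_iu_j}\Bigr)
\ge\delta^2|G(Z)_{ij}|^2\ge\theta_*.$$
Each square therefore contains a cell with $|\log R|\ge\theta_*/4$, and we
finish as in Corollary \ref{cor:quarter}.
\end{proof}

\subsection{Blocks of large rank}
Let $r=\rank K_{AB}\ge1$. Write $K_{AB}=UV$, where $U$ has $r$ orthonormal
columns and $V$ has full row rank. In this subsection
$$W(S)=M_A(S)^{-1}U,\qquad X(S)=U^*W(S).$$
By \eqref{eq:norm}, $\|W(S)\|\le\delta^{-1}$ and
$r\le\|W(S)\|_F^2\le\delta^{-2}r$. By Lemma \ref{lem:facts}(c), for
$i\notin S$,
\begin{equation}\label{eq:X}
X(S+i)-X(S)\ \text{ is a positive multiple of }\ W_i(S)^*W_i(S).
\end{equation}
For an integer $k\ge1$, write $S<_kS'$ if $S\subset S'$ and
$\rank(X(S')-X(S))\ge k$. By \eqref{eq:X}, this is a strict partial order. We
will show that comparable rows share few independent cells, and that
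antichains are small.

\begin{lema}\label{lem:two}
If $S<_kS'$, then $R(S,T)=R(S',T)$ for at most a fraction $k^{-1/2}$ of the
sets $T\subset B$.
\end{lema}
\begin{proof}
Let $J=S'\setminus S$, and let $W_J$ consist of the rows of $W$ in $J$. The
resolvent identity gives $X(S')-X(S)=-W_J(S')^*W_J(S)$, so $W_J(S)$ has rank
at least $k$. By \eqref{eq:block}, so does $G(S\cup T)_{JB}$, for every $T$.

The sets in question form a level set of
$$h(T)=\frac{p(S'\cup T)}{p(S\cup T)}=\det\bigl(-I-G(S\cup T)_J\bigr).$$
The matrix on the right is positive definite, since all its principal minors
are positive by Lemma \ref{lem:facts}(a). Let $j\notin T$, and let $g$ be the
$j$th column of $G(S\cup T)_{JB}$. By Lemma \ref{lem:facts}(c), adding $j$ to
$T$ subtracts a positive multiple of $gg^*$ from that matrix, and multiplies
$g$ by a nonzero number. Call $\{T,T+j\}$ flat if $g=0$. Along a flat edge,
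$h$ and $G_{JB}$ do not change. Along any other edge, $h(T+j)<h(T)$.

By Lemma \ref{lem:match}(a), a level set of $h$ is a union of components of
the flat edges, and these are faces. Each has at least $k$ fixed coordinates,
because $G_{JB}$ has at least $k$ nonzero columns. A maximal chain of subsets
of $B$ meets at most one face of the level set. We finish with the random
chain proof \cite{lubell} of the inequality of Bollob\'as \cite{bollobas}. If a
face has $l\ge k$ fixed coordinates, $a$ of them equal to one, a uniform
maximal chain meets it with probability
$\binom la^{-1}\ge\sqrt k\,2^{-l}$. These probabilities add up to at most $1$,
and $2^{-l}$ is the fraction of the cube that the face occupies.
\end{proof}

The next proof uses a summation by parts similar to the one that bounds the
influences of a monotone decision tree in \cite{os}.

\begin{lema}\label{lem:anti}
An antichain $\cF$ of the order $<_k$ satisfies
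$2^{-m}|\cF|\le8k\delta^{-5}r^{-1/2}$.
\end{lema}
\begin{proof}
Let $\E$ denote the uniform average over $S\subset A$. Put $\sigma_i=1$ if
$i\in S$ and $\sigma_i=-1$ otherwise, and let
$$c_i(S)=\|W_i(S\setminus\{i\})\|^2,\qquad\Lambda=\sum_i\sigma_ic_i.$$
We first bound $\Lambda$. Write
$\nabla_jf(S)=\frac12(f(S+j)-f(S\setminus\{j\}))$. Since $c_i$ does not depend
on $\sigma_i$,
\begin{align*}
\E\Lambda^2&=\sum_i\E c_i^2+\sum_{i\ne j}\E[\nabla_jc_i\,\nabla_ic_j]
\le\sum_i\E c_i^2+\sum_{i\ne j}\E(\nabla_jc_i)^2\\
&\le2\sum_i\E\|W_i(S)\|^4
+\frac12\sum_{i\neq j}\E\bigl(\|W_i(S)\|^2-\|W_i(S\sd j)\|^2\bigr)^2\\
&\le2\delta^{-4}r+2\delta^{-2}\sum_j\E\|W(S)-W(S\sd j)\|_F^2
\le4\delta^{-6}r.
\end{align*}
In the second line we conditioned on $i\notin S$. In the third we used
$\|W_i\|\le\delta^{-1}$ and then \eqref{eq:W}. Thus
$\E|\Lambda|\le2\delta^{-3}\sqrt r$. By \eqref{eq:W} and Lemma
\ref{lem:facts}(b) we also have $c_i(S)\ge\delta^2\|W_i(S)\|^2$, so
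\begin{equation}\label{eq:up}
\sum_{i\notin S}c_i=\frac12\Bigl(\sum_ic_i-\Lambda\Bigr)
\ge\frac{\delta^2r-|\Lambda|}2.
\end{equation}

Now define, with $\max\emptyset=0$,
$$\Phi(S)=\min\Bigl\{k,\ \max_{S_0\in\cF,\ S_0\subset S}
\rank\bigl(X(S)-X(S_0)\bigr)\Bigr\}.$$
This function is nondecreasing by \eqref{eq:X}. Let $S\in\cF$, choose $S_0$
attaining the maximum, and let $L$ be the range of $X(S)-X(S_0)$. As $\cF$ is
an antichain, $\dim L<k$. If $i\notin S$ and $W_i(S)^*\notin L$, then
$\Phi(S+i)\ge\Phi(S)+1$ by \eqref{eq:X}. The rows with $W_i(S)^*\in L$ form a
matrix of rank less than $k$ and norm at most $\delta^{-1}$, so their squared
norms add up to at most $k\delta^{-2}$. Together with \eqref{eq:up}, this gives
\begin{align*}
\frac{|\cF|}{2^m}\cdot\frac{\delta^2r}2-\frac{\E|\Lambda|}2-\frac k{\delta^2}
&\le\E\sum_{i\notin S}c_i(S)\bigl(\Phi(S+i)-\Phi(S)\bigr)\\
&=\E[\Phi\Lambda]\le k\,\E|\Lambda|.
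\end{align*}
Hence $2^{-m}|\cF|\,\delta^2r/2\le4k\delta^{-3}\sqrt r$.
\end{proof}

\begin{thm}\label{thm:rank}
Let $\bY$ be a DPP with $\delta I\preceq K\preceq(1-\delta)I$ and
$r=\rank K_{AB}\ge1$. The fraction of independent cells is at most
$4\delta^{-1}r^{-1/10}$.
\end{thm}
\begin{proof}
Let $\rho(S)$ be the fraction of independent cells in the row $S$. Fix
$t\in(0,1]$ and put $k=\lceil4t^{-4}\rceil\le5t^{-4}$. Suppose that
$S_1<_k\dots<_kS_N$ all have $\rho\ge t$, and let $s=\sum_l\rho(S_l)\ge Nt$.
Apply the Cauchy--Schwarz inequality to the number of $l$ with $R(S_l,T)=1$,
for uniform $T$. By Lemma \ref{lem:two},
$$s^2\le s+N^2k^{-1/2}\le s+s^2/2.$$
So $s\le2$ and $N\le2/t$. Sorting the rows with $\rho\ge t$ by their height in
the order splits them into at most $2/t$ antichains. By Lemma \ref{lem:anti},
they make up at most a fraction
$80(t\delta)^{-5}r^{-1/2}=(t_0/t)^5$ of all rows, where
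$t_0=80^{1/5}\delta^{-1}r^{-1/10}$. The average of $\rho$ is therefore at most
\[\int_0^\infty\min\{1,(t_0/t)^5\}\,dt=\tfrac54t_0\le4\delta^{-1}r^{-1/10}.
\qedhere\]
\end{proof}

\subsection{Conditional independencies}
Here the ground set may be larger than $A\cup B$. By Lemma
\ref{lem:facts}(d), conditioning on the states of some points gives a DPP with
the same $\delta$. So all three theorems hold conditionally, with the
conditional kernel in place of $K$. In particular, Corollary
\ref{cor:quarter}(a) adds a criterion in terms of mixed events to those of
\cite[Proposition 17]{tadic}.

\begin{prop}
Let $\bY$ be a DPP with $0\prec K\prec I$, and let $A,B,C_1,C_2$ be disjoint.
Given $(C_1\subset\bY,\ C_2\cap\bY=\emptyset)$, the following are equivalent:
\begin{enumerate}[(a)]
\item $\bY_A\perp\bY_B$;
\item $(\bY_A=S)\perp(\bY_B=T)$ for more than three quarters of the pairs
$(S,T)$.
\end{enumerate}
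\end{prop}

\section{Extremal examples}

If $K_{AB}=s\,uv^*$ with $s$ real, a Schur complement in \eqref{eq:p} gives
\begin{equation}\label{eq:one}
R(S,T)=1-s^2\,\bigl(u^*M_A(S)^{-1}u\bigr)\bigl(v^*M_B(T)^{-1}v\bigr).
\end{equation}

\begin{prop}\label{prop:sharp}
Let $m'=\max\{m-1,1\}$ and $n'=\max\{n-1,1\}$. Among kernels $0\prec K\prec I$
with $K_{AB}\ne0$, the least number of dependent cells is exactly $2^{m'+n'}$.
It is attained by a real kernel with a connected graph and spectrum in
$[\frac15,\frac45]$.
\end{prop}
\begin{proof}
For $m,n\ge2$ the lower bound is Corollary \ref{cor:quarter}(a). If $n=1$, the
two cells of a row are both independent or both dependent, and the same holds
for columns if $m=1$. So each square of the tiling has at least two dependent
cells if one of $m,n$ equals $1$, and four if both do.

For the example, take a path with $m'$ vertices in $A$ followed by $n'$
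vertices in $B$. If $m\ge2$, replace the last vertex in $A$ by two nonadjacent
copies $a,a'$ with the same neighbours. If $n\ge2$, do the same with the first
vertex in $B$. Let $K$ be $\frac12I$ plus $\frac1{10}$ times the adjacency
matrix. The degrees are at most $3$, which gives the bound on the spectrum,
and $K_{AB}=\frac1{10}uv^*$ has rank one.

If $m\ge2$, then $u=e_a+e_{a'}$. When $S$ contains exactly one of $a,a'$, we
have $M_A(S)(e_a-e_{a'})=\pm\frac12u$, so $u^*M_A(S)^{-1}u=0$. By
\eqref{eq:one}, the whole row $S$ is independent. This leaves $2^{m'}$ rows
and, in the same way, $2^{n'}$ columns.
\end{proof}

\noindent\emph{Remark.} Any given cell other than a corner is independent in
this example, after relabelling the points. So the four corners of
\cite{tadic} are the only cells that certify independence on their own.

\begin{exam}[The bound $\varepsilon^2$]
Let $m=n=2$, $0\le y<\frac12$, $u=(1,1)^T$, and for small $s>0$ let
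$$K_A=K_B=\begin{bmatrix}1/2&\mathrm{i}y\\-\mathrm{i}y&1/2\end{bmatrix},
\qquad K_{AB}=s\,uu^*.$$
If $|S|=1$, then $M_A(S)$ has trace zero, so it is a multiple of its inverse,
and $u^*M_A(S)u=0$. By \eqref{eq:one}, only the corners are dependent. Their
total mass is then the same under $p$ as under $p_Ap_B$, namely
$\varepsilon_0^2$ with $\varepsilon_0=\frac12-2y^2$. As $s\to0$ we have
$\varepsilon\to\varepsilon_0$. So Corollary \ref{cor:quarter}(b) is
asymptotically attained by Hermitian kernels at every
$\varepsilon_0\in(0,\frac12]$.
\end{exam}

\begin{exam}[The factor $mn$]\label{ex:flat}
Let $K_A=\frac12I$, $K_B=\frac12I$, and let every entry of $K_{AB}$ be
$s/\sqrt{mn}$, where $0<s\le\frac14$. Then $\|K_{AB}\|_F=s$, and we can take
$\delta=\frac14$. By \eqref{eq:one},
$$R=1-4s^2xy,\qquad x=\frac{2|S|}m-1,\quad y=\frac{2|T|}n-1.$$
The repulsion of a square is the integral of $4s^2(1-4s^2xy)^{-2}$ over a
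rectangle of area $4/(mn)$ in $[-1,1]^2$. Thus \emph{every} square has
repulsion at most $29\|K_{AB}\|_F^2/(mn)$. For fixed $\delta\le\frac14$, the
bound on the repulsion in Theorem \ref{thm:quant} is therefore optimal up to a
constant and the two logarithms.
\end{exam}

\begin{exam}[The exponent of the rank]\label{ex:rank}
The equation $(1-q^{-2})^2=(q^3-1)(q-1)$ has a root $q>1$, because its left
side is the larger one just above $q=1$ and the smaller one for large $q$. Put
$R_{00}=R_{11}=q^{-2}$, $R_{01}=q$ and $R_{10}=q^3$. The matrix $[R_{ab}-1]$
is singular. By its sign pattern, its left and right null vectors can be taken
to be positive probability vectors $\alpha,\beta$. Then $\alpha_a\beta_bR_{ab}$
is a positive law on two bits with marginals $\alpha,\beta$ and negative
covariance, so it is a two-point DPP with $0\prec K\prec I$.

Take $r$ independent copies, each with one point in $A$ and one in $B$. Then
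$\rank K_{AB}=r$, and $\delta$ does not depend on $r$. At a uniform cell,
$\log_qR$ is a sum of $r$ independent steps drawn uniformly from the list
$-2,-2,1,3$. By the local limit theorem, the fraction of independent cells is
of order $r^{-1/2}$.
\end{exam}

\section{Comparison to Rayleigh measures}

Lemma \ref{lem:three} uses \eqref{eq:ray} at negative values of the variables.
This cannot be avoided: negative correlation under all external fields is not
enough for Corollary \ref{cor:quarter}.

\begin{prop}\label{prop:rayleigh}
For all $m,n\ge1$ there is a Rayleigh measure with full support whose
dependent cells are exactly the four corners.
\end{prop}
\begin{proof}
On $[0,1]^A$ let $f(x)=1+\sum x_i$ and $u(x)=\prod x_i-\prod(1-x_i)$. Define
$h(y)$ and $v(y)$ on $[0,1]^B$ in the same way. For small $\eta>0$ the
polynomial $P=fh-\eta uv$ is positive on $[0,1]^{\cY}$. Let $p$ be
proportional to its values at the vertices. On the vertices, $u$ and $v$ sum
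to zero and vanish except at the empty and the full set. So the marginals are
proportional to $f$ and $h$, and exactly the corners are dependent.

The generating polynomial of $p$ is proportional to $\prod(1+z_i)$ times $P$
evaluated at the points $z_i/(1+z_i)$. Hence it suffices to show that
$\partial_i\partial_j\log P\le0$ on $[0,1]^{\cY}$ for $i\ne j$. If $i$ and $j$
are in the same block, this derivative equals $-f^{-2}$ or $-h^{-2}$ at
$\eta=0$, and it stays negative for small $\eta$ by compactness. If $i\in A$
and $j\in B$, it equals
$$-\eta\,\partial_i(u/f)\,\partial_j(v/h)\,
\bigl(1-\eta uv/(fh)\bigr)^{-2}.$$
This is nonpositive, because $\prod x_i/f$ and $-\prod(1-x_i)/f$ are
nondecreasing in every variable, and likewise on $B$.
\end{proof}

\noindent\emph{Remark.} Full support is needed as well. A single uniformly
chosen point is a DPP, and for it the events \eqref{eq:events} are trivially
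independent as soon as $|S|\ge2$ or $|T|\ge2$.

\section{Final remarks}

Proposition \ref{prop:sharp} settles the question from the beginning of the
paper for every size of $A$ and $B$. The two refinements leave gaps.
\vspace{0.2cm}

Theorem \ref{thm:quant} is nearly optimal for squares, but we do not claim
this for single cells. It finds a quarter of the cells with
$|\log R|/\|K_{AB}\|_F^2$ at least of order $(mn)^{-1}$, up to logarithms,
while in Example \ref{ex:flat} the typical order is $(mn)^{-1/2}$.
\vspace{0.2cm}

By Theorem \ref{thm:rank} and Example \ref{ex:rank}, the best exponent of the
rank lies between $1/10$ and $1/2$. We expect it to be $1/2$, as in the
Littlewood--Offord theorem. We do not know whether the fraction of independent
cells tends to zero with the rank uniformly in $\delta$.

\end{document}
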